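# The Price of Misspecification in Synthetic Control Inference with Staggered Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control prediction intervals include a bound on the error in the estimated weights. That error is measured from pseudo-true weights, so the constraints may be misspecified. We study how short the bound can be when the errors are Gaussian with known variance, the conditional mean is unrestricted, and the weights are identified.

For the simplex constraint, and for the L1-L2 constraint with a radius that is not too small, we find the minimax length up to logarithmic factors. The result covers every donor matrix with two sufficiently separated donors, both on average and in the worst case over the direction of the post-treatment predictor. With $T$ pre-treatment periods and $J\le T/8$ independent Gaussian random-walk donors, the length for the first treated period is $\min\{J,T^{2/3}\}/\sqrt T$, up to logarithms. Averaging over treated units affects only the logarithms, and the simplest basic-inequality bound is optimal to this accuracy.

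For the ridge constraint and one treated unit, we determine the minimax length for every full-rank donor matrix and every predictor, up to an iterated logarithm. A new interval attains it and can be shorter than the basic-inequality bound by a factor of nearly $\sqrt J$.

## 1 Introduction

The synthetic control (SC) method of Abadie and Gardeazabal (2003) predicts a treated unit's counterfactual by a constrained combination of donor units. Cattaneo, Feng, Palomba and Titiunik (2022, henceforth CFPT) construct prediction intervals for it under staggered adoption and general convex constraints. They do not assume that the constraints hold in the population. Their *in-sample error* is measured from the best feasible weights, and they bound it by simulating the basic inequality of constrained least squares.

This bound can be wide in two ways. With $J$ donors, it can exceed a standard error by a factor of order $\sqrt J$. With $N$ treated units, the unit-level bounds add up, so averaging does not bring the usual gain of $\sqrt N$. It is natural to suspect that a sharper analysis would remove both factors.

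We show that for the simplex and the L1-L2 constraint it cannot, apart from logarithms. We work with independent Gaussian errors of known variance and require coverage for every conditional mean. Theorem 1 treats independent Gaussian random-walk donors, a special case of the donor model of CFPT. Theorem 2 treats arbitrary affinely independent donors, for the average and for the worst direction of the predictor. When all weights are well estimated and the units have equal standard errors, allowing misspecification lengthens the best interval by a factor of $\sqrt{NJ}$, up to logarithms.

The ridge constraint behaves differently. For one treated unit, Theorem 3 gives a formula for the minimax length that is accurate up to an iterated logarithm for every full-rank design and every predictor. The formula is at most of order $J^{1/4}$ standard errors. Attaining it can require moving the interval away from the SC estimate.

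The difference comes from the number of kinks. The pseudo-true prediction has a kink wherever a donor enters or leaves the simplex solution. We show that every well-estimated donor pool contains nearly as many almost orthogonal kinks as donors, and that their effects add up. A ridge constraint has a single multiplier, which is determined by a quadratic functional that can be estimated without bias.

### 1.1 Related Literature

Pseudo-true SC weights and the basic-inequality bound are due to Cattaneo, Feng and Titiunik (2021) and CFPT. These papers establish coverage and give no lower bound on length. Related procedures include Hsieh, Shi and Shum (2022), Canen and Song (2025) and Fry (2026). Fang and Guntuboyina (2019) study the squared-error risk of constrained least squares under misspecification. For correctly specified convex constraints, optimal inference on a linear functional goes back to Donoho (1994) and Armstrong and Kolesár (2018); see Batlle et al. (2025) for several functionals. That theory does not apply here, because our target is nonlinear in the mean. Hirano and Porter (2012) give impossibility results for nondifferentiable targets in fixed dimension.

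Our lower bounds use the two-prior method for nonsmooth functionals of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Their functionals are sums over coordinates, and our main task is to find approximately such a structure inside an arbitrary donor matrix. The closest precedent for the contrast between simplex and ridge is Blanchard, Carpentier and Gutzeit (2018), who show that an orthant is harder to test than a ball. The ridge lower bound uses the random-sign mixtures of Ingster and Suslina (2003). We are not aware of earlier minimax results for the pseudo-true SC prediction in growing dimension.

### 1.2 Paper Organization

Section 2 sets up the problem. Section 3 gives two benchmarks and treats random-walk donors. Section 4 contains the results for arbitrary donors and discusses their conditions. Section 5 concludes. All proofs are in the Appendix.

## 2 Basic Framework

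Treated unit $i=1,\dots,N$ has $T_i$ pre-treatment outcomes $Y_i$. The matrix $X_i\in\mathbb R^{T_i\times J}$ holds the donor outcomes for the same periods. Coverage is always conditional on the donors, and $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption 1.** The vectors $Y_i\sim\mathsf N(\mu_i,I)$ are independent, and $\mu_i\in\mathbb R^{T_i}$ is unrestricted. Each constraint set $\mathcal W_i$ is compact and convex, and $X_i$ is injective on its affine hull.

Known variances are normalized to one. The pseudo-true weights and the target are

$$
w_i(\mu_i)=\arg\min_{w\in\mathcal W_i}\|\mu_i-X_iw\|,\qquad \psi(\mu)=\sum_{i=1}^Np_i'w_i(\mu_i),
$$

where the predictors $p_i$ are known. The SC estimate is $\hat\psi=\psi(Y)$, and $\hat\psi-\psi(\mu)$ is, up to sign, the in-sample error of CFPT. The L1-L2 constraint is

$$
\Delta(Q)=\Big\{w\ge0:\ \sum_jw_j=1,\ \|w\|\le Q\Big\}.
$$

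Taking $Q=\infty$ gives the simplex. For the radii considered below, Assumption 1 requires the donors to be affinely independent.

**Example 1** (Unit-specific predictands). Take $N=1$, and let $p_1$ be the donor outcomes in one post-treatment period or their average over several periods.

**Example 2** (Unit-averaged predictands). Let $p_i$ be $N^{-1}$ times the donor outcomes in period $T_i+h$, or the average of these vectors over several $h$.

Fix $\alpha\in(0,1/10]$. A possibly randomized interval $I$ is *valid* if it covers $\psi(\mu)$ with probability at least $1-\alpha$ for every $\mu$. We study

$$
\mathcal L=\inf_{I\text{ valid}}\ \sup_\mu\ \mathbb E_\mu|I|.
$$

Lower bounds on $\mathcal L$ also apply to complete prediction intervals. Suppose the counterfactual is $\psi(\mu)+e$, where $e$ is independent of $Y$ and its law does not depend on $\mu$. A prediction interval shifted by an independent copy of $-e$ is then a valid interval for $\psi(\mu)$ of the same length.

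Let $L_i=X_i\operatorname{span}(\mathcal W_i-\mathcal W_i)$. There is a unique $a_i\in L_i$ with $p_i'\delta=a_i'X_i\delta$ for all $\delta\in\mathcal W_i-\mathcal W_i$. Its norm $\mathsf{se}_i=\|a_i\|$ is the standard error of the least squares prediction that imposes only the equality constraints.

Throughout, $\ell=\log(eNJ)$. Unless stated otherwise, positive constants $c,C$ depend at most on $\alpha$ and may change from line to line.

## 3 Uncertainty Quantification

### 3.1 Two Benchmarks

If the constraints are known to be correct, so that $\mu_i\in X_i\mathcal W_i$, least squares gives an interval of length

$$
C\Big(\sum_i\mathsf{se}_i^2\Big)^{1/2}.\tag{3.1}
$$

Without that knowledge, $\delta=w_i(Y_i)-w_i(\mu_i)$ still satisfies the basic inequality $\|X_i\delta\|^2\le2(Y_i-\mu_i)'X_i\delta$. With $g$ standard Gaussian, define

$$
\mathcal B=\sum_{i=1}^N\mathbb E_g\sup\big\{|p_i'\delta|:\ \delta\in\mathcal W_i-\mathcal W_i,\ \|X_i\delta\|^2\le2g'X_i\delta\big\}.
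$$

By Markov's inequality $\hat\psi\pm\mathcal B/\alpha$ is valid, so

$$
\mathcal L\le2\mathcal B/\alpha.\tag{3.2}
$$

This is the simplest version of the CFPT bound. It uses one quadratic constraint per unit and searches over all differences of feasible weights, so it has no tuning parameter.

### 3.2 Random-Walk Donors

**Theorem 1.** *Let Assumption 1 hold. Suppose the donors are independent random walks started at zero, with standard Gaussian increments. Let $C\le T\le T_i\le2T$ and $2\le J\le T/8$, and put $K=\min\{J,T^{2/3}\}$. Let $\mathcal W_i=\Delta(Q_i)$ with $Q_i\ge C/\sqrt K$. Let $p_i$ be $N^{-1}$ times the donor outcomes in period $T_i+h$, where $h\ge1$. Then, with expectations taken over the donors,*

$$
\frac{c}{\ell^{7/2}}\,\frac K{\sqrt T}\sqrt{1+\frac{hK}T}\ \le\ \mathbb E\mathcal L\ \le\ \frac2\alpha\mathbb E\mathcal B\ \le\ C\ell^{1/2}\,\frac K{\sqrt T}\sqrt{1+\frac{hK}T}.
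$$

Here and in Theorem 2, the proof bounds $\mathcal L$ by measurable functions with the stated expectations.

**Remark 1** (Number of donors). Take $h=1$, $N\le T$ and $T\to\infty$. Then $\mathbb E\mathcal L\to0$ if $J\le\sqrt T/\log T$, and $\mathbb E\mathcal L\to\infty$ if $J\ge\sqrt T\log^4T$. By contrast, (3.1) has expectation at most $C\sqrt{J/(NT)}$.

## 4 Theoretical Foundations

### 4.1 Simplex and L1-L2 Constraints

For a nonempty pool $B$ of donors, let

$$
s(B)=\inf\Big\{\|X\delta\|:\ \operatorname{supp}\delta\subseteq B,\ \sum_j\delta_j=0,\ \|\delta\|=1\Big\}.
$$

Call $B$ *resolved* if $s(B)\ge|B|$. In such a pool, every unit-norm contrast of the weights has standard error at most $1/|B|$, the size of an average weight. Subsets of resolved pools are resolved.

Let $k_i$ be the size of the largest resolved pool for $X_i$. Let $\Lambda=\log(e+d_{\max})$, where $d_{\max}$ is the largest distance between two columns of any one $X_i$.

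**Theorem 2.** *Let Assumption 1 hold with $\mathcal W_i=\Delta(Q_i)$, $k_i\ge2$ and $Q_i\ge3/\sqrt{k_i}$. Fix the matrices $X_i$ and the numbers $\mathsf{se}_i$.*

*(a) If each $a_i$ is uniform on the sphere of radius $\mathsf{se}_i$ in $L_i$, with any dependence across $i$, then*

$$
\frac c{\ell^{7/2}\Lambda}\sum_i\frac{k_i\,\mathsf{se}_i}{\sqrt J}\ \le\ \mathbb E\mathcal L\ \le\ \frac2\alpha\mathbb E\mathcal B\ \le\ C\ell^{1/2}\sum_i\frac{k_i\,\mathsf{se}_i}{\sqrt J}.
$$

*(b) With suprema over all predictors having these standard errors,*

$$
\frac c{\ell^{5/2}\Lambda^{1/2}}\sum_i\sqrt{k_i}\,\mathsf{se}_i\ \le\ \sup\mathcal L\ \le\ \frac2\alpha\sup\mathcal B\ \le\ C\ell^{1/4}\sum_i\sqrt{k_i}\,\mathsf{se}_i.
$$

If the whole pool is resolved, both parts give $\sqrt J\sum_i\mathsf{se}_i$ up to logarithms. For equal standard errors this is of order $\sqrt{NJ}$ times (3.1). No bound on a condition number is assumed.

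### 4.2 Ridge Constraint

Let $N=1$ and $\mathcal W=\{w:\|w\|\le Q\}$. Replacing $(X,p)$ by $(QX,Qp)$, we may take $Q=1$. Let $s_1\ge\dots\ge s_J>0$ be the singular values of $X$. In this subsection, $Y_j$ and $p_j$ denote coordinates in the left and right singular bases. For $\lambda\ge1$, define

$$
b_j=\frac{s_j}{s_j^2+\lambda},\qquad f=\Big(\sum_jb_j^4\Big)^{1/2},\qquad\varphi=\min\{1,f\},\qquad u_j=\frac{\min\{\lambda,\ \varphi\cdot(s_1^2+\lambda)\}}{s_j^2+\lambda}.
$$

The quantity $f$ measures how much squared weight norm can go undetected at penalty $\lambda$. The quantity $u_j$ is the relative shrinkage of coordinate $j$ that this hidden norm can cause. Put

$$
\rho_0^2=\sum_j\frac{p_j^2}{1+s_j^2},\qquad\rho(\lambda)^2=\sum_jp_j^2u_j\min\{u_j,\varphi\},\qquad\mathcal R=\rho_0+\sup_{\lambda\ge1}\rho(\lambda).
$$

**Algorithm 1** (Ridge interval). Set $t^2=C\log\log(e^e+s_1)$, with $C$ sufficiently large.

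1. Let $\hat\lambda$ be the smallest $\lambda\ge1$ with $\sum_jb_j^2(Y_j^2-1)+2t^2f\le1$.
2. Compute $\tilde\psi=\sum_jp_jb_j(\hat\lambda)Y_j$.
3. Report $\tilde\psi\pm8t^2\mathcal R$.

**Theorem 3.** *Let Assumption 1 hold with $N=1$ and the ridge constraint. For every $X$ of full column rank and every $p$, Algorithm 1 is valid and*

$$
c\,\mathcal R\le\mathcal L\le C\log\log(e^e+s_1)\,\mathcal R.
$$

**Remark 2** (Size of the gain). Since $f\le\sqrt J/(4\lambda)$ and $u_j\le\lambda/s_j^2$, we always have $\mathcal R\le(1+J^{1/4}/2)\,\mathsf{se}$. This order is attained when every $s_j^2=\sqrt J$, at $\lambda=\sqrt J$.

If instead every $s_j^2=J$ and $\|p\|=1$, then $u_j\le f\le J^{-1/2}$, so $\mathcal R\le2/\sqrt J$. Yet at $\mu=Xp$ the target equals one, while the SC estimate converges in probability to $1/\sqrt2$ as $J\to\infty$. In this example $\mathcal B$, and the worst-case expected length of any valid interval containing the SC estimate, stay bounded away from zero.

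### 4.3 Discussion of Conditions

The next result shows the role of the single treated unit and of the known variance in Theorem 3.

**Proposition 1.** *Consider any constraints allowed by Assumption 1.*

*(a) Suppose all units share $X$ and $\mathcal W$, that $p_i=p/N$, and that $p'w$ is not constant on $\mathcal W$. Then $\mathcal L\ge c(\log N)^{-3/2}$ for all large $N$, with $c$ depending on $(X,\mathcal W,p)$.*

*(b) Suppose an interval is valid, with expected length at most $L$, for every $\mu$ and every common error variance in $[1/2,1]$. Then, for every such mean and variance, $|\hat\psi-\psi(\mu)|\le2L/\alpha$ with probability at least $1-6\alpha$.*

Three further points delimit the results.

- **Errors.** The lower bounds persist in any larger class of error laws. The upper bound (3.2) does not use independence across units.
- **Uniformity.** We require coverage at every $\mu$ and measure worst-case length. We do not separate nonbinding constraints from binding ones, as condition (iv) of CFPT's Corollary 1 does. Shorter intervals under such a condition, or at favorable $\mu$, are not excluded.
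- **Predictors.** Theorem 2 does not determine $\mathcal L$ for each individual predictor. Lemma 3 below gives a checkable lower bound for a given one.

## 5 Conclusion

In the Gaussian model studied here, the worst-case width of the basic-inequality bound under simplex-type constraints is, up to logarithms, the cost of allowing misspecification. Under the conditions of Theorems 1 and 2, a polynomial improvement requires further assumptions or a different target. Under a ridge constraint with one treated unit and known variance, much of the width can be removed. The exact logarithmic factors, and a formula for each individual predictor under the simplex, remain open.

## Appendix: Proofs

### A.1 Two Priors

**Lemma 1.** *Suppose two priors on $\mu$ induce laws of $Y$ within total variation $1/10$. Suppose $\psi\le t$ with probability at least $0.9$ under the first prior, and $\psi\ge t+d$ with probability at least $0.9$ under the second. Then $\mathcal L\ge d/2$.*

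*Proof.* Under the first law, a valid interval has lower endpoint at most $t$ with probability at least $0.8$. Its upper endpoint is at least $t+d$ with probability at least $0.8$ under the second law, hence at least $0.7$ under the first. Both events occur with probability at least $1/2$. ∎

Write $z^\pm=\max\{\pm z,0\}$, coordinatewise for vectors, and $\bar z=(2\pi)^{-1/2}$.

**Lemma 2.** *There are symmetric laws $\pi_+,\pi_-$ on $\mathbb R$ and a number $\gamma\in[c/\ell,1]$ with the following properties.*

*(i) Under $\pi_\pm$, $\mathbb Ez^+=\mathbb Ez^-=\bar z\pm\gamma$ and $\mathbb E(z^+)^2\le1$.*

*(ii) For $0<\eta\le1$ and an independent standard Gaussian $g$, the two laws of $\eta z+g$ are within total variation $1/(10NJ)$.*

*(iii) Any 1-Lipschitz function $F$ of independent variables with these laws has variance at most $3$, and $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/6}$.*

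*Proof.* Let $\phi$ be the standard Gaussian density, $\omega^2=C\ell$, and $\chi(z)=\cos(\omega z)-e^{-\omega^2/2}$. Give $\pi_\pm$ the density $(1\mp\chi/4)\phi$, which lies between $\phi/2$ and $3\phi/2$. Integration by parts gives

$$
\int_0^\infty z\chi(z)\phi(z)\,dz=-\phi(0)\omega^{-2}+O(\omega^{-4}),
$$

which proves (i).

The convolution $(\chi\phi)*\phi$ at $y$ is the $\mathsf N(0,2)$ density times $e^{-\omega^2/4}\cos(\omega y/2)-e^{-\omega^2/2}$. So for $\eta=1$ the total variation distance is at most $e^{-\omega^2/4}$. A smaller $\eta$ amounts to adding independent noise and rescaling, which proves (ii).

By the Holley–Stroock perturbation principle, both laws satisfy a logarithmic Sobolev inequality with three times the Gaussian constant. This inequality tensorizes and implies (iii); see Ledoux (2001, Chapter 5). ∎

### A.2 A Lower Bound for Given Donors and Predictors

Fix a unit and drop its index, writing $x_j$ for the columns of $X$. A *configuration* is a pair of disjoint sets $S,A$ such that $1\le m=|A|\le|S|$, the pool $B=S\cup A$ is resolved, and $Q\ge2/\sqrt{|B|}$.

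Let $F$ be the affine hull of the donors in $S$, and let $r_j$ be $x_j$ minus its projection on $F$. Let $R$ have columns $r_j/\|r_j\|$ for $j\in A$, and set

$$
G=R'R,\qquad U=RG^{-1/2},\qquad R^*=RG^{-1},\qquad D=R-R^*.
$$

The columns of $U$ are orthonormal. For $x>0$, both $|x-1|$ and $|x^{-1}-1|$ are at most $|x-x^{-1}|$. Applying this to the eigenvalues of $G^{1/2}$ gives

$$
\|(R-U)v\|\le\|Dv\|,\qquad\|(R^*-U)v\|\le\|Dv\|\qquad\text{for all }v.\tag{A.1}
$$

Fix a constant $c_0\le1/64$ with $c_0/\ell\le\gamma/32$. Let $\sigma\in\{\pm1\}^m$ be the sign vector of $U'a$. The configuration is *good* if

$$
\|D\|_{\mathrm F}\le\frac{c_0\sqrt m}\ell,\qquad\|D\sigma\|\le\frac{\sqrt m}{32},\qquad\|U'a\|_1\ge\frac{\sqrt m}4\|U'a\|.\tag{A.2}
$$

**Lemma 3.** *Let $\mathcal W_i=\Delta(Q_i)$. If each unit in a set $\mathcal G$ has a good configuration, then*

$$
\mathcal L\ge c\,\ell^{-3/2}\sum_{i\in\mathcal G}\sqrt{m_i}\,\|U_i'a_i\|.
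$$

*Proof.* Hold the means of the other units fixed. Steps 1 to 3 are carried out independently for each unit in $\mathcal G$.

*Step 1: projection on a cone.* Under hypothesis $\pm$, draw $z_j\sim\pi_{\pm\sigma_j}$ independently for $j\in A$. Let $\zeta(z)$ be the projection of $Uz+\bar zD\mathbf 1$ on the cone $\{Rv:v\ge0\}$. It is 1-Lipschitz in $z$.

Since $R'R^*=I$, the projection of $Rz^+-R^*z^-$ on this cone is $Rz^+$. Therefore

$$
\|\zeta-Rz^+\|\le\|(U-R)z^+-(U-R^*)z^-+\bar zD\mathbf 1\|.
$$

The vector on the right has mean $\mp\gamma D\sigma$. Independence of the coordinates and (A.1) give

$$
\mathbb E_\pm\|\zeta-Rz^+\|\le\gamma\|D\sigma\|+2\|D\|_{\mathrm F}.
$$

All these vectors lie in the range of $U$. By (A.1) and (A.2),

$$
\begin{aligned}
a'(\mathbb E_+\zeta-\mathbb E_-\zeta)&\ge2\gamma\Big[\|U'a\|_1-\|U'a\|\big(2\|D\sigma\|+2\|D\|_{\mathrm F}/\gamma\big)\Big]\\
&\ge\frac\gamma4\sqrt m\,\|U'a\|.
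\end{aligned}\tag{A.3}
$$

The same bounds give $\|\mathbb E_\pm\zeta-\bar zR\mathbf 1\|\le C\sqrt m$.

*Step 2: feasible weights.* Let $n=|B|$ and $\eta=c/\sqrt\ell$, with $c$ small. Let $\delta(z)$ be the zero-sum vector supported on $B$ with

$$
X\delta(z)=\eta\,(\zeta(z)-\bar zR\mathbf 1).
$$

Because $B$ is resolved, $\delta$ is $(\eta/n)$-Lipschitz, $\|\mathbb E_\pm\delta\|\le C\eta/\sqrt n$, and $\|r_j\|\ge n$ for $j\in A$. Define $w^0$, supported on $B$, by

$$
w^0_j=\frac{\eta\bar z}{\|r_j\|}\quad(j\in A),\qquad w_j^0=|\mathbb E_+\delta_j|+|\mathbb E_-\delta_j|+\beta\quad(j\in S),
$$

with $\beta$ chosen so that the weights sum to one. The terms other than $\beta$ sum to at most $C\eta\le1/2$, so $1/(2n)\le\beta\le1/|S|$.

Put $w(z)=w^0+\delta(z)$. Then $Xw(z)=\theta^0+\eta\zeta(z)$, where $\theta^0=Xw^0-\eta\bar zR\mathbf 1\in F$. The coordinates of $w(z)$ in $A$ are nonnegative because $\zeta$ lies in the cone.

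By Lemma 2(iii) and a union bound, under either hypothesis the following event has probability at least $0.99$: in every unit, every coordinate of $\delta$ is within $1/(2n)$ of its mean. On this event the coordinates of $w(z)$ in $S$ are nonnegative, and

$$
\|w(z)\|\le\frac{\sqrt2+1/2+C\eta}{\sqrt n}\le\frac2{\sqrt n}.
$$

Hence $w(z)\in\Delta(Q)$.

*Step 3: optimality of these weights.* By affine independence, for every $M$ there is a vector $\nu$ such that $\nu'x_j$ is constant on $B$ and smaller by $M$ off $B$. Set

$$
\mu(z)=\theta^0+\eta\,(Uz+\bar zD\mathbf 1)+\nu.
$$

A feasible $w(z)$ minimizes the loss over the simplex if $(\mu-Xw)'(x_j-Xw)\le0$ for every $j$. For $j\in B$ this follows from the definition of $\zeta$, since the range of $R$ is orthogonal to $F-F$. For $j\notin B$, the expression is $-M$ plus a random variable that does not depend on $M$.

Take $M$ large. Then with probability at least $0.98$, $w(z)$ is the pseudo-true weight vector in every unit of $\mathcal G$.

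*Step 4: comparison of the hypotheses.* The data depend on $z$ only through $U'Y$, whose coordinates are independent translates of $\eta z_j+g_j$. By Lemma 2(ii), the two laws of the full data are within total variation $1/10$.

Put $V^2=\sum_{i\in\mathcal G}\|U_i'a_i\|^2$; we may assume $V>0$. By Lemma 2(iii), $\sum_{i\in\mathcal G}p_i'w_i(z_i)$ has standard deviation at most $\sqrt3V$. Chebyshev's inequality, (A.3) and Lemma 1 give

$$
2\mathcal L\ge\frac{\eta\gamma}4\sum_{i\in\mathcal G}\sqrt{m_i}\,\|U_i'a_i\|-CV.
$$

Next compare the centroids of the pools $B_i$ with their shifts by $U_iU_i'a_i/(5V)$. The shifted weights are feasible because the pools are resolved. The means differ by $1/5$ in norm and the targets by $V/5$, so Lemma 1 gives $\mathcal L\ge V/10$. Since $\eta\gamma\ge c\ell^{-3/2}$, the two bounds prove the lemma. ∎

We also use the following fact. If $\vartheta$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb E|\vartheta_1|\ge\sqrt{2/(\pi m)}$ and $\|\vartheta\|_1\le\sqrt m$. Hence

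$$
\mathbb P\big(\|\vartheta\|_1\ge\sqrt m/2\big)\ge1/2.\tag{A.4}
$$

### A.3 Proof of Theorem 2

**Finding a configuration.** Fix a unit and a resolved pool of size $k$. We construct a configuration, not depending on $a$, with

$$
m\ge\frac{ck}{\ell^2\Lambda},\qquad\|D\|_{\mathrm F}\le\frac{c_0\sqrt m}\ell.
$$

Let $C_1$ be a large constant. If $k\le C_1\ell^2\Lambda$, take one donor for $A$ and the rest of the pool for $S$. Then $D=0$.

Otherwise put $m=\lfloor k/(C_1\ell^2\Lambda)\rfloor$ and order the pool uniformly at random. Let $H(t)$ be the expected logarithm of the squared distance from donor $t+1$ to the affine hull of its predecessors. By exchangeability $H$ is nonincreasing, and its values lie in $[0,2\Lambda]$. The second half of the ordering contains at least $k/(8m)$ disjoint windows of length $2m$. So some $t$ with $k/2\le t\le k-2m$ satisfies

$$
H(t)-H(t+2m-1)\le\epsilon:=\frac{16}{C_1\ell^2}.
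$$

Let $S$ consist of the first $t$ donors and $A'$ of the next $2m$. For each position in $A'$, occupied by donor $j$, the nonnegative variable

$$
\log\frac{\operatorname{dist}^2(x_j,\operatorname{aff}S)}{\operatorname{dist}^2\big(x_j,\operatorname{aff}((S\cup A')\setminus\{j\})\big)}
$$

has expectation $H(t)-H(t+2m-1)$. Fix an ordering for which its average over $A'$ is at most $\epsilon$. Let $A$ consist of $m$ donors for which it is at most $2\epsilon$.

The same ratio with $A$ in place of $A'$ is no larger, and it equals $(G^{-1})_{jj}$. Since $\operatorname{tr}G=m$,

$$
\|D\|_{\mathrm F}^2=\operatorname{tr}(G+G^{-1}-2I)\le m(e^{2\epsilon}-1)\le c_0^2m/\ell^2
$$

for $C_1$ large. Finally $|B|\ge k/2$, so $Q\ge3/\sqrt k\ge2/\sqrt{|B|}$.

**Lower bounds.** In (a), the direction of $U'a$ is uniform and independent of its norm. Thus $\mathbb E\|D\sigma\|^2=\|D\|_{\mathrm F}^2$, and the second condition in (A.2) fails with probability at most $1/4$. By (A.4), the configuration is good with probability at least $1/4$, independently of $\|U'a\|$. Also

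$$
\mathbb E\|U'a\|\ge m^{-1/2}\,\mathbb E\|U'a\|_1\ge c\,\mathsf{se}\sqrt{m/J}.
$$

Taking expectations in Lemma 3 gives the lower bound in (a).

For (b), choose signs $\sigma$ with $\|D\sigma\|\le\|D\|_{\mathrm F}$, and apply Lemma 3 with $a=\mathsf{se}\,U\sigma/\sqrt m$.

**Approximating the donors.** We show that all the vectors $y_j=x_j-x_1$ lie within distance $4k$ of a subspace of $L$ of dimension at most $4k$. The selection step is a restricted invertibility argument (see Naor and Youssef, 2017), carried out by the barrier method of Spielman and Srivastava (2012).

Let $n=k+1$. Choose $E\subseteq\{2,\dots,J\}$ to maximize the Gram determinant of $(y_j)_{j\in E}$ divided by $(2n)^{2|E|}$, with the empty determinant equal to one. Every $y_j$ is then within distance $2n$ of their span. Each member of $E$ is at distance at least $2n$ from the span of the other members. It suffices to show that $|E|<2n$.

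If not, any $2n$ members have a Gram matrix $\Gamma$ with $\operatorname{tr}\Gamma^{-1}\le\Phi:=1/(2n)$. Suppose more generally that $\Gamma\succ\beta I$ and $\operatorname{tr}(\Gamma-\beta I)^{-1}\le\Phi$. Put $\beta'=\beta+1/(2\Phi)$ and $M=(\Gamma-\beta'I)^{-1}$. Then

$$
M\succ0,\qquad\operatorname{tr}M\le2\Phi,\qquad\operatorname{tr}M\le\Phi+\frac{\operatorname{tr}M^2}{2\Phi}.
$$

Deleting index $j$ from $\Gamma-\beta'I$ lowers the trace of its inverse by $(M^2)_{jj}/M_{jj}$. For some $j$ this is at least $\operatorname{tr}M^2/\operatorname{tr}M\ge\operatorname{tr}M^2/(2\Phi)$. So one deletion restores the hypothesis at $\beta'$.

Starting from $\beta=0$, after $n$ deletions the remaining $n$ vectors have least singular value at least $n$. They form a resolved pool of size $k+1$, a contradiction.

**Upper bounds.** Let $P$ project on the subspace just found, and put $e_j=(I-P)y_j$. Any $\delta\in\mathcal W-\mathcal W$ sums to zero and has $\|\delta\|_1\le2$. Hence for every $v$,

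$$
|v'X\delta|\le\|Pv\|\,\|X\delta\|+2\max_j|v'e_j|.\tag{A.5}
$$

With $v=g$, the basic inequality implies

$$
\|X\delta\|\le2\|Pg\|+2\max_j|g'e_j|^{1/2}.\tag{A.6}
$$

The right side has expectation at most $C\sqrt k\,\ell^{1/4}$. The Cauchy–Schwarz inequality now gives (b).

For (a), apply (A.5) with $v=a$, and use

$$
\mathbb E\|Pa\|\le C\,\mathsf{se}\sqrt{k/J},\qquad\mathbb E\max_j|a'e_j|\le C\,\mathsf{se}\,k\sqrt{\ell/J}.
$$

Summing over units completes the proof. ∎

### A.4 Proof of Theorem 1

Both $\mathcal B$ and the bound in Lemma 3 are sums over units. It therefore suffices to bound the expected contribution of one unit, omitting the factor $1/N$. Write $n=T_i$.

The random-walk covariance $\Sigma=(\min\{s,t\})_{s,t\le n}$ has eigenvalues $\lambda_r\asymp n^2/r^2$. Its unit eigenvectors are sine vectors with squared entries at most $2/n$.

**Three estimates.** For a fixed pool $B$ of $q+1\ge2$ donors, orthonormal contrasts give $q$ independent random walks, independent of the pool mean. Let $Z$ be their $n\times q$ pre-treatment matrix, $P$ the projection on its range, and $\mathsf{se}(B)$ the standard error computed from this pool. Then

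$$
\mathbb E\,s(B)^{-2}\le\frac{Cq}{n^2},\qquad\mathbb E\,\mathsf{se}(B)^2\le C\Big(\frac qn+\frac{hq^2}{n^2}\Big),\qquad\mathbb E\|(I-P)\Sigma^{1/2}\|\le\frac{Cn}q.\tag{A.7}
$$

We use two facts from Halko, Martinsson and Tropp (2011, Section 10). An $8q\times q$ standard Gaussian matrix $\Omega$ satisfies $\mathbb E\|(\Omega'\Omega)^{-1}\|\le C/q$. And for $q\ge4$ and $r=\lfloor q/2\rfloor$,

$$
\mathbb E\|(I-P)\Sigma^{1/2}\|\le C\Big(\lambda_{r+1}+q^{-1}\sum_{j>r}\lambda_j\Big)^{1/2}.
$$

The second fact gives the third bound in (A.7), which is trivial for $q<4$. Keeping the top $8q$ rows of $Z$ in the eigenbasis gives $Z'Z\succeq\lambda_{8q}\Omega'\Omega$, and hence the first bound.

In the eigenbasis the rows of $Z$ are independent and symmetric, so $\mathbb EP$ is diagonal there, with trace $q$. The last pre-treatment period therefore has expected leverage at most $2q/n$. The $h$ new increments add $h\,\mathbb E\operatorname{tr}(Z'Z)^{-1}\le Chq^2/n^2$ to $\mathbb E\,\mathsf{se}(B)^2$. This gives the second bound.

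**Upper bound.** The basic inequality bounds the unit's contribution to $\mathcal B$ by $2\sqrt J\,\mathsf{se}$. Together with (A.7), this settles the case $J\le T^{2/3}$.

For larger $J$, let $P$ now average over consecutive blocks of length $\beta=\lceil n^{1/3}\rceil$, the first possibly shorter, and let $e_j=(I-P)x_j$. Inequalities (A.5) and (A.6) still hold. Each $e_j$ is Gaussian, with $\mathbb E\|e_j\|^2\le n\beta$ and covariance of norm at most $\beta^2$. Thus $\mathbb E\max_j\|e_j\|\le Cn^{2/3}$, and the right side of (A.6) has expectation at most $Cn^{1/3}\ell^{1/4}$.

Let $\tilde p_j$ be the average of the last $\beta$ entries of $x_j$. Then

$$
|p'\delta|\le\|X\delta\|/\sqrt\beta+2\max_j|p_j-\tilde p_j|.
$$

Each $p_j-\tilde p_j$ is centered Gaussian with variance at most $\beta+h$. The expected contribution is therefore at most $C\sqrt{\ell\,(n^{1/3}+h)}$, as required.

**Lower bound.** Fix disjoint sets $S,A$ of sizes

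$$
k=\lfloor\min\{J/2,\ c_1T^{2/3}\}\rfloor,\qquad m=\max\{1,\lfloor c_2k/\ell^2\rfloor\},
$$

with $c_1,c_2$ small. Then $k\asymp K$. By (A.7), the pool $S\cup A$ is resolved with probability at least $0.99$, and it is then a configuration.

Let $P$ be the projection associated with $S$, equal to zero if $k=1$. Put $\Sigma_S=(I-P)\Sigma(I-P)$ and $a_S=Pa$. Both depend only on the contrasts of $S$, and $\|a_S\|=\mathsf{se}(S)$. With probability at least $0.98$,

$$
\|\Sigma_S\|\le Cn^2/k^2,\qquad\|a_S\|^2\le C(k/n+hk^2/n^2).
$$

Condition on contrast paths for which this holds. Eigenvalue interlacing gives $\tau:=\operatorname{tr}\Sigma_S\asymp n^2/k$.

Let $\bar x$ be the mean path of the donors in $S$. The paths $x_j-\bar x$, $j\in A$, are Gaussian random walks with cross-sectional covariance $\Gamma=I+\mathbf 1\mathbf 1'/k$. Their residual matrix can be written $[r_j]=\Sigma_S^{1/2}\Omega\,\Gamma^{1/2}$, with $\Omega$ standard Gaussian. Bernstein's inequality on a net of the unit sphere gives

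$$
\mathbb E\|\Omega'\Sigma_S\Omega-\tau I\|\le C\big(\sqrt m\,\|\Sigma_S\|_{\mathrm F}+m\|\Sigma_S\|\big)\le C\tau\sqrt{m/k}.
$$

So with conditional probability at least $0.99$,

$$
\big\|\tau^{-1}[r_j]'[r_j]-I\big\|\le C\sqrt{m/k}.\tag{A.8}
$$

Next, $a'r_j$ is the error made in forecasting the path $x_j-\bar x$ at time $n+h$ with coefficients $a_S$. Hence $(a'r_j)_{j\in A}=v\,\Gamma^{1/2}g$, where $g$ is standard Gaussian and

$$
v^2=h+\sum_{s\le n}\Big(1-\sum_{t=s}^na_{S,t}\Big)^2.
$$

A summand is at least $1/4$ whenever $n-s+1\le1/(4\|a_S\|^2)$. If $h\le n/k$, then $\|a_S\|^2\le Ck/n$, and therefore $v^2\ge c(h+n/k)$. If $h>n/k$, this bound is immediate.

By (A.4), with conditional probability at least $1/4$ we have both $\|g\|_1\ge\sqrt m\|g\|/2$ and $\|g\|\ge c\sqrt m$. All the events above thus hold together with probability at least $1/5$. On their intersection, write

$$
U'a=\frac v{\sqrt\tau}\,Mg,\qquad M=G^{-1/2}\operatorname{diag}\big(\sqrt\tau/\|r_j\|\big)\,\Gamma^{1/2}.
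$$

If $m\ge2$ and $c_2$ is small, (A.8) gives $\|D\|\le c_0/\ell$ and $\|M-I\|\le1/10$, so (A.2) holds. If $m=1$, then (A.2) is automatic and (A.8) gives $M\ge c$. In both cases

$$
\sqrt m\,\|U'a\|\ge\frac{c\,mv}{\sqrt\tau}\ge\frac c{\ell^2}\,\frac K{\sqrt T}\sqrt{1+\frac{hK}T}.
$$

Taking expectations in Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 3

Products of vectors are coordinatewise. The pseudo-true weights are $b(\lambda^*)\mu$, where $\lambda^*\ge0$ is the smallest penalty at which this vector has norm at most one. We use $\|pb\|\le\rho_0$ for $\lambda\ge1$, and

$$
|\psi(\mu)-\psi(\tilde\mu)|\le\rho_0\,(2+\|\mu-\tilde\mu\|).\tag{A.9}
$$

The latter holds because $|p'\delta|\le\rho_0(\|\delta\|+\|X\delta\|)$ and projections are nonexpansive.

**A uniform event.** Let $\xi=Y-\mu$. With probability at least $1-\alpha$, for all $\lambda\ge1$,

$$
\Big|\sum_jb_j^2(\xi_j^2-1)\Big|\le t^2f,\qquad|(b^2\mu)'\xi|\le t\|b^2\mu\|,\qquad|(pb)'\xi|\le t\rho_0.\tag{A.10}
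$$

To see this, note that the derivative of $\log(\lambda b_j)$ with respect to $\log\lambda$ lies in $[0,s_1^2/(s_1^2+\lambda)]$. Unless it vanishes identically, each of $b^2$, $b^2\mu$ and $pb$ therefore traces, after normalization, a curve of length at most $2\log(1+s_1^2)$ on the unit sphere.

Split each curve into arcs of length at most one. On an arc, the supremum of the corresponding process is at most its initial absolute value plus the integral of its absolute derivative. This bound has sub-exponential norm at most $C$ for the first process, and sub-Gaussian norm at most $C$ for the other two. A union bound over the arcs proves (A.10).

**Upper bound.** The penalty $\hat\lambda$ exists because its defining expression is continuous and tends to zero. Work on (A.10), and evaluate everything at $\hat\lambda$. Let $e=b^2\mu/\|b^2\mu\|$, or $e=0$ if $b^2\mu=0$, and put $\tilde\mu=\mu+(e'\xi)e$. Then $\|\tilde\mu-\mu\|\le t$. Since $\|be\|^2\le f$,

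$$
\Big|\,\|b\tilde\mu\|^2-\sum_jb_j^2(Y_j^2-1)\Big|\le2t^2f.
$$

Hence $\|b\tilde\mu\|\le1$, and the penalty $\lambda^*$ of $\tilde\mu$ is at most $\hat\lambda$. Let $w$ be the pseudo-true weights at $\tilde\mu$. Then

$$
b\tilde\mu=(1-v)w,\qquad v_j=\frac{\hat\lambda-\lambda^*}{s_j^2+\hat\lambda}\in[0,1].
$$

By (A.9) and (A.10),

$$
|\tilde\psi-\psi(\mu)|\le(3t+2)\rho_0+|p'(vw)|.
$$

If $\hat\lambda=1$, the last term is at most $\rho_0$.

If $\hat\lambda>1$, equality holds in the definition of $\hat\lambda$, so $1-\|b\tilde\mu\|^2\le4t^2\varphi$. Both $\sum_jv_jw_j^2$ and $v_1=\min_jv_j$ are at most $1-\|b\tilde\mu\|^2$. The bound on $v_1$, together with $\hat\lambda-\lambda^*\le\hat\lambda$, gives $v_j\le4t^2u_j$ for all $j$. By Cauchy–Schwarz,

$$
|p'(vw)|\le\Big(\sum_{u_j\le\varphi}p_j^2v_j^2\Big)^{1/2}+\Big(\sum_{u_j>\varphi}p_j^2v_j\Big)^{1/2}\Big(\sum_jv_jw_j^2\Big)^{1/2}\le8t^2\rho(\hat\lambda).
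$$

In both cases $|\tilde\psi-\psi(\mu)|\le8t^2\mathcal R$.

**Lower bound.** We may assume $p\ne0$. Compare $\mu=0$ with $\mu=Xw$, where $w_j=p_j/\{5\rho_0(1+s_j^2)\}$. Lemma 1 gives $\mathcal L\ge\rho_0/10$.

Now fix $\lambda\ge1$. The vector with entries $p_j\min\{u_j,\varphi\}/\rho(\lambda)$ has norm at most one. Increase the absolute value of its first entry, keeping its sign, until the norm equals one. Since $u_1\le\varphi$, the resulting vector $w$ satisfies

$$
\sum_ju_jw_j^2\le2\varphi,\qquad p'(uw)\ge\rho(\lambda).
$$

For a small constant $\epsilon>0$, set

$$
\lambda_0=\lambda-\epsilon\min\{\lambda,\ \varphi\cdot(s_1^2+\lambda)\},\qquad\mu^0_j=w_j/b_j(\lambda_0).
$$

Then $\psi(\mu^0)=p'w$. At penalty $\lambda$ we have $\tilde w:=b\mu^0=(1-\epsilon u)w$, and

$$
0\le1-\|\tilde w\|^2\le4\epsilon f,\qquad p'(w-\tilde w)\ge\epsilon\rho(\lambda).
$$

Any perturbation $\zeta$ with $\|\tilde w+b\zeta\|=1$ has $\psi(\mu^0+\zeta)=p'\tilde w+(pb)'\zeta$. We construct one that is hard to detect.

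Suppose first that $f<2\max_jb_j^2$. Perturb a coordinate $j$ that maximizes $b_j$, in the direction that increases $|\tilde w_j|$. A perturbation of size at most $\sqrt{8\epsilon}$ makes the norm one. Lemma 1 gives $2\mathcal L\ge\epsilon\rho(\lambda)-\rho_0$.

Suppose instead that $f\ge2\max_jb_j^2$. Compress $\operatorname{diag}(b_j^2)$ to the orthogonal complement of $b\tilde w$ and $pb$, and let $(\beta_r,e_r)$ be the resulting eigenpairs. Interlacing gives $\tilde f^2:=\sum_r\beta_r^2\ge f^2/2$. With independent uniform signs $\sigma_r$, take

$$
\zeta=\kappa\sum_r\sigma_r\sqrt{\beta_r/\tilde f}\;e_r,\qquad\kappa^2=\frac{1-\|\tilde w\|^2}{\tilde f}\le8\epsilon.
$$

Then $\|\tilde w+b\zeta\|=1$ and $\psi(\mu^0+\zeta)=p'\tilde w$ for every choice of signs. The chi-square divergence of the mixture from $\mathsf N(\mu^0,I)$ is

$$
\prod_r\cosh(\kappa^2\beta_r/\tilde f)-1\le e^{\kappa^4/2}-1.
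$$

For small $\epsilon$, Lemma 1 gives $2\mathcal L\ge\epsilon\rho(\lambda)$.

Combining either case with $\mathcal L\ge\rho_0/10$ and taking the supremum over $\lambda$ proves $\mathcal L\ge c\mathcal R$. ∎

### A.6 Proof of Proposition 1

(a) Work in the affine hull of $X\mathcal W$, and let $a\ne0$ represent $p$. Take a closed ball of radius $r$ in the interior of $X\mathcal W$. Slide it in direction $a$ until it first touches the boundary, at a point $\theta$ with outer unit normal $\nu$. The initial ball lay strictly inside the supporting half-space, so $a'\nu>0$. For $t\ge-r$, the projection of $\theta+t\nu$ is $\theta-t^-\nu$.

Put $\mu_i=\theta+\eta z_i\nu$, with the $z_i$ independent from $\pi_\pm$ and $\eta=c/\sqrt{\log N}$. For small $c$, with probability at least $0.99$, every $|\eta z_i|\le r$. On that event $\psi$ equals a constant minus $\eta(a'\nu)N^{-1}\sum_iz_i^-$. The means of this expression under the two priors differ by $2\eta\gamma\,a'\nu\ge c(\log N)^{-3/2}$, while its standard deviation is $O(N^{-1/2})$. Lemmas 1 and 2 give the result.

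(b) For $v\le1/2$, write $Y=\mu+\sqrt v\,g+\sqrt{1-v}\,\tilde g$, with $g,\tilde g$ independent standard Gaussian vectors. The interval covers $\psi(\mu)$ with probability at least $1-\alpha$. Conditioning on $g$ shows that it also covers $\psi(\mu+\sqrt v\,g)$ with that probability. By Markov's inequality, for every $\mu$,

$$
\mathbb P\big(|\psi(\mu+\sqrt v\,g)-\psi(\mu)|>L/\alpha\big)\le3\alpha.
$$

Apply this twice in succession, with $v$ equal to half the error variance. ∎

## References

Abadie, A., and Gardeazabal, J. (2003). The economic costs of conflict: A case study of the Basque Country. *American Economic Review* 93.

Armstrong, T. B., and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Batlle, P., Patil, P., Stanley, M., Ruiz Lupon, J., Owhadi, H., and Kuusela, M. (2025). Simultaneous frequentist calibration of confidence regions for multiple functionals in constrained inverse problems. arXiv:2510.11708.

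Blanchard, G., Carpentier, A., and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics* 12.

Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Canen, N., and Song, K. (2025). Simple inference on a simplex-valued weight. Preprint.

Cattaneo, M. D., Feng, Y., Palomba, F., and Titiunik, R. (2022). Uncertainty quantification in synthetic controls with staggered treatment adoption. arXiv preprint; cited in its revised version.

Cattaneo, M. D., Feng, Y., and Titiunik, R. (2021). Prediction intervals for synthetic control methods. *Journal of the American Statistical Association* 116.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Fang, B., and Guntuboyina, A. (2019). On the risk of convex-constrained least squares estimators under misspecification. *Bernoulli* 25.

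Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.

Halko, N., Martinsson, P. G., and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

Hirano, K., and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hsieh, Y.-W., Shi, X., and Shum, M. (2022). Inference on estimators defined by mathematical programming. *Journal of Econometrics* 226.

Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Naor, A., and Youssef, P. (2017). Restricted invertibility revisited. In *A Journey Through Discrete Mathematics*. Springer.

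Spielman, D. A., and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics* 190.
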